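\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\def \C {\mathbb{C}}
\def \D {\mathbb{D}}
\def \T {\mathbb{T}}
\def\hol{\mathrm{Hol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Note on Phase Retrieval via the Identity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give one short argument for two theorems of Perez. The first says that the modulus on two segments crossing at an irrational multiple of $\pi$ determines a holomorphic function up to a unimodular constant. The second says the same for a Nevanlinna function and its modulus on the unit circle and on a smaller concentric circle. In both cases, two reflections show that the quotient of two solutions is invariant under a map $z\mapsto\lambda z$ of infinite order, and so is constant. Beyond the existence of nonzero radial limits, the only tool is the identity theorem.
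\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks to what extent a function is determined by its modulus. For holomorphic functions, one looks for small sets on which the equality $|f|=|g|$ forces $g=cf$ with $|c|=1$. The survey by Grohs et al.\ \cite{GKR} describes this problem and its applications.

Jaming \cite{Ja} proved that two lines meeting at an irrational multiple of $\pi$ form such a set for entire functions of finite order. Jaming et al.\ \cite[Lemma 4.5]{JKP} obtained the analogue for two diameters in the Hardy space of the disc, and Boche et al.\ \cite[Theorem 3]{Bo} treated two concentric circles for Hardy functions with no singular inner factor. Perez \cite{Pe} extended the result on diameters to all holomorphic functions, and the result on circles to the whole Nevanlinna class.

The simplest proofs of Perez's theorems that we know of are due to Chalendar and Partington \cite[Theorems 2.1 and 2.6]{CP}. For segments, they localize away from the zeros, match the orders of vanishing at the crossing point, and read from the Taylor expansion of $f/g$ how it multiplies angles. For circles, they divide out the outer factor, remove the zeros on the inner circle, and write $f/g$ as a ratio of rescaled finite Blaschke products. They then examine the position of the zeros and poles of this rational function.

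The purpose of this note is to show that all of these steps can be omitted. We use the classical device of composing two Schwarz reflections. In phase retrieval it has been applied to the multiplicities of zeros by Jaming \cite{Ja}, Mallat and Waldspurger \cite{MW}, Perez \cite{Pe} and Wellershoff \cite{We}. In particular, the reflection identities for two circles appear in the proof of \cite[Lemma 3.1]{Pe}, for functions meromorphic in the plane. The device has been applied to harmonic functions by Fern\'andez-Bertolin et al.\ \cite{FGJ}, and to the logarithm of a zero-free quotient by Wellershoff \cite[Remark 7]{We} and Liehr \cite[Section 2]{Li}. Liehr concludes, as we do, by using the identity theorem along an orbit.

We make two changes to this scheme. First, we reflect the meromorphic quotient $g/f$ itself, so that its zeros and poles never have to be located, counted or removed. Second, we reflect the data on the unit circle onto a circle inside the disc. This makes factorization unnecessary and gives the two theorems the same proof.

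Section 2 recalls the two standard facts that we need and states the theorems. Section 3 contains the proofs and a stronger form of the theorem on circles.

\section{Preliminaries and Statement of Results}

\subsection{Meromorphic Functions and the Nevanlinna Class}

We write $\D$ for the open unit disc, $\T$ for the unit circle, and $\hol(\Omega)$ for the holomorphic functions on a domain $\Omega$, that is, a connected open subset of $\C$.

The \emph{identity theorem} says that two meromorphic functions on a domain $\Omega$ coincide if they agree on a set with an accumulation point in $\Omega$. The accumulation point is allowed to be a pole. We apply it to products involving $\overline{h(b\bar z)}$ or $\overline{h(b/\bar z)}$, where $h$ is meromorphic and $b\neq0$. These are meromorphic functions of $z$ wherever they are defined.

The Nevanlinna class $\mathcal N$ consists of those $f\in\hol(\D)$ that are quotients of two bounded holomorphic functions. If $f\in\mathcal N$ and $f\not\equiv0$, then
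\begin{equation}
\label{eq:radial}
f(\zeta):=\lim_{r\to1^-}f(r\zeta)\quad\text{exists in }\C\setminus\{0\}\text{ for a.e. }\zeta\in\T;
\end{equation}
see \cite[Theorems 2.1 and 2.2]{Du}. No other property of $\mathcal N$ is used.

\subsection{Statement of Results}

The first theorem concerns segments, which are understood to have positive length.

\begin{theorem}[{\cite[Theorem 2.1]{Pe}}]
\label{thm:seg}
Let $I$ be a segment, and let $I_\alpha$ be obtained by rotating $I$ about its midpoint through an angle $\alpha\notin\pi\mathbb Q$. Let $\Omega$ be a domain containing $I\cup I_\alpha$. If $f,g\in\hol(\Omega)$ satisfy $|f|=|g|$ on $I\cup I_\alpha$, then $g=cf$ on $\Omega$ for some $c\in\T$.
\end{theorem}

In the second, part of the data lies on the boundary of the domain.

\begin{theorem}[{\cite[Theorem 2.2]{Pe}}]
\label{thm:circ}
Let $0<\rho<1$. If $f,g\in\mathcal N$ satisfy $|f|=|g|$ on $\rho\T$ and almost everywhere on $\T$, then $g=cf$ on $\D$ for some $c\in\T$.
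\end{theorem}

\section{Proofs and Remarks}

In either theorem, if one of $f,g$ is identically zero, then the other vanishes on a segment or a circle and is identically zero too. We may therefore assume that
$$
h=g/f
$$
is meromorphic and not identically zero. Then $|h|=1$ on $I\cup I_\alpha$, respectively on $\rho\T$, outside the isolated zeros of $f$. It suffices to show that $h$ is constant.

\subsection{Proof of Theorem \ref{thm:seg}}

After a change of variable $z\mapsto z_0+bz$, we may assume that $\Omega$ contains $\D$, and that $I$ and $I_\alpha$ contain the diameters $(-1,1)$ and $e^{i\alpha}(-1,1)$. Put $\lambda=e^{2i\alpha}$. We have $\bar z=z$ on the first diameter and $\lambda\bar z=z$ on the second. Since $|h|^2=1$ on both, the identity theorem gives
$$
h(z)\,\overline{h(\bar z)}=1
\qquad\text{and}\qquad
h(z)\,\overline{h(\lambda\bar z)}=1,\qquad z\in\D.
$$
Comparing these identities, with $w=\bar z$, we get $h(\lambda w)=h(w)$ on $\D$.

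Choose $a\in\D\setminus\{0\}$ which is not a pole of $h$. Then $h(\lambda^na)=h(a)$ for all $n\geq0$. As $\alpha\notin\pi\mathbb Q$, the points $\lambda^na$ are distinct, so they accumulate on the circle $|z|=|a|$. By the identity theorem, $h$ is constant on $\Omega$. \qed

\subsection{Proof of Theorem \ref{thm:circ}}

Put $\lambda=\rho^2$. Since $\lambda/\bar z=z$ on $\rho\T$, the identity theorem gives
\begin{equation}
\label{eq:first}
h(z)\,\overline{h(\lambda/\bar z)}=1,\qquad \lambda<|z|<1.
\end{equation}
By \eqref{eq:radial} and the hypothesis, $|h(r\zeta)|\to1$ as $r\to1^-$ for almost every $\zeta\in\T$. For such $\zeta$, taking $z=r\zeta$ in \eqref{eq:first} and letting $r\to1^-$ yields $|h(\lambda\zeta)|=1$. Thus $|h|=1$ at infinitely many points of the circle $\lambda\T$. Since $\lambda^2/\bar z=z$ on this circle, the identity theorem gives
\begin{equation}
\label{eq:second}
h(z)\,\overline{h(\lambda^2/\bar z)}=1,\qquad \lambda^2<|z|<1.
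\end{equation}
Comparing \eqref{eq:first} and \eqref{eq:second}, with $w=\lambda/\bar z$, we get $h(\lambda w)=h(w)$ for $\lambda<|w|<1$, and hence on $\D$.

Choose $a\in\D\setminus\{0\}$ which is not a pole of $h$. Then $h$ takes the value $h(a)$ at the distinct points $\lambda^na$, which tend to $0$. By the identity theorem, $h$ is constant. \qed

\medskip

The class $\mathcal N$ served only to supply radial limits, so the same proof gives more.

\begin{corollary}
\label{cor:mero}
Let $h$ be meromorphic on $\D$ and let $0<\rho<1$. Suppose that $|h|=1$ at infinitely many points of $\rho\T$, and that $\lim_{r\to1^-}|h(r\zeta)|=1$ for infinitely many $\zeta\in\T$. Then $h$ is a unimodular constant.
\end{corollary}

\begin{proof}
An infinite subset of a circle has an accumulation point on that circle. The first hypothesis therefore gives \eqref{eq:first}, the second then gives \eqref{eq:second}, and the rest of the proof is unchanged.
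\end{proof}

Corollary \ref{cor:mero} requires no growth condition. Applied to a quotient, it contains \cite[Theorem 2.8]{CP}, where $f,g\in H^1(\D)$ have equal moduli on an infinite subset of $\rho\T$ and almost everywhere on $\T$. It also shows that two functions meromorphic on $\C$, with equal moduli on two distinct circles centered at $0$, agree up to a unimodular constant. This is \cite[Corollary 3.2]{Pe}, without the assumption made there that $0$ is not a pole.

\begin{remark}
Neither infinite set in Corollary \ref{cor:mero} can be replaced by a finite one; for the inner circle this was observed in \cite[Remark 2.10]{CP}. Let $s\T$ be one of the two circles and let $E$ be a nonempty finite subset of the other. Put
$$
p(z)=\prod_{\xi\in E}(z-\xi),\qquad R(z)=p(z)\,\overline{p(s^2/\bar z)}.
$$
The rational function $R$ is positive on $s\T$ and vanishes on $E$. Hence $(i+R)/(i-R)$ is nonconstant and has modulus one on $s\T\cup E$.
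\end{remark}

\begin{remark}
The simplification is greater for Theorem \ref{thm:circ} than for Theorem \ref{thm:seg}, whose proof in \cite{CP} is already brief. That proof also extends to $C^1$ curves \cite[Corollary 2.3]{CP}, for which reflections are not available.
\end{remark}

\end{document}
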